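# The exact cost of measuring asymmetry in the directed mixed membership stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed network, the communities to which a node sends edges may differ from those from which it receives them. Qing and Wang measure this asymmetry by MHamm, the average $l_1$ distance between row and column memberships. We ask how accurately this index can be estimated, and find its local minimax risk for two communities, including the leading constant. Let $n$ be the number of nodes and $d$ the degree scale. When $d=o(\log n)$ exceeds a fixed constant, the risk is Bernstein's constant divided by the maximum degree, times an explicit measure of how mixed the symmetric nodes are. Asymmetry is therefore estimable at bounded degree, where individual memberships are not. When $\log n\ll d\le n^{1-b}$ for some $b>0$, the risk is an explicit multiple of $(d\log n)^{-1/2}$, a factor $\log n$ below the guarantee for the spectral plug-in estimator. Both constants are attained without knowing the connectivity matrix.

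**Keywords:** directed network; mixed membership; asymmetry; nonsmooth functional; Bernstein's constant; minimax risk

## 1. Introduction

Each node of a citation, hyperlink or interaction network acts both as a sender and as a receiver. Rohe, Qin and Yu [1] allow these roles to have different communities. Qing and Wang [2] combine that idea with mixed memberships [3] in the directed mixed membership stochastic blockmodel (DiMMSB), which they fit by a spectral algorithm, DiSP. They summarize the difference between the two fitted membership matrices by an index called MHamm. On four real networks, all fitted with two communities, its values range from $0.0115$ to $0.1804$.

How accurately can such a number be known? The node-wise bounds of [2] give the plug-in estimator an error of $O(\sqrt{\log n/d})$, which says nothing when $d=O(\log n)$. Better node-wise bounds have limited room to help, since estimating mixed memberships already costs order $d^{-1/2}$ in undirected models [4]. For undirected graphs of bounded degree, Abbe, Li and Sly [5] learn low-rank graphons consistently, without optimal rates. Brahma, Agterberg and Chen [6] test whether two networks share a subspace, but do not determine the risk of estimating an $l_1$ discrepancy.

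The closest results concern independent observations. Lepski, Nemirovski and Spokoiny [7] introduced approximation-based estimators and moment-matching priors for $L_r$ norms. These ideas were developed for Poisson data in [8, 9, 10]. Cai and Low [11] estimate the average absolute value of $n$ normal means. They obtain an exact risk involving Bernstein's constant for bounded means, and the order of the risk for unbounded means. We build on this method, and on the use of weighted star counts after sample splitting in [5]. A network adds two difficulties: each node is observed only through other unknown nodes, and pure nodes must be located without being identified.

This paper makes three contributions.

- **Exact risk.** We determine the local and worst-case risks in two sparsity regimes (Theorem 2 and Corollary 1). To first order, only nodes that are both mixed and symmetric contribute.
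- **An estimator.** We attain these risks without knowing the connectivity matrix or the distribution of memberships (Theorem 1).
- **A lower-bound tool.** We show that one-node $\chi^2$ divergences add up, apart from a logarithmic factor, even though edges couple the nodes (Lemma 6).

Section 2 sets up the problem, Section 3 gives the estimator, and Section 4 states the results. Section 5 discusses their limits. Proofs are in the appendices.

***Notations.*** We write $L=\log n$, $\mathrm i=\sqrt{-1}$, $M'$ for a transpose, and $\mathrm{av}_I$ for the average over $i\in I$. The Fourier transform is $\mathscr Ff(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$, and the *spectrum* of $f$ is the support of $\mathscr Ff$. The real Schwartz functions with spectrum in $[-c,c]$, or in $[-c,c]^2$ for two variables, form the space $\mathcal B_c$. Constants $c,C$ depend only on the number $b$ introduced below. Limits are taken as $n\to\infty$ with the tuning parameter $\epsilon$ fixed, and "with high probability" means with probability $1-o(1)$.

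## 2. The model

Consider DiMMSB with two communities and the same $n$ nodes on both sides. The entries $A(i,j)$ are independent Bernoulli variables with mean matrix $\Omega=\rho\,\Pi_r\tilde P\Pi_c'$. Put
$$u_i=\Pi_r(i,1)-\Pi_r(i,2),\qquad v_i=\Pi_c(i,1)-\Pi_c(i,2).$$
Then $\Omega(i,j)=\rho\,\omega(u_i,v_j)$, where $\omega$ is affine in each argument and takes the entries of $\tilde P$ at the corners of $[-1,1]^2$. Node $i$ is a pure row node if $|u_i|=1$ and a pure column node if $|v_i|=1$. Let $\mu_n$ be the empirical law of the pairs $(u_i,v_i)$.

### 2.1. Identifiability

The population version of MHamm is
$$H=\min_O\frac{\|\Pi_rO-\Pi_c\|_1}{n}=\min(H_+,H_-),\qquad H_\pm=\frac1n\sum_{i=1}^n|u_i\mp v_i|,$$
where $O$ ranges over permutation matrices and the norm is entrywise. Fix $b\in(0,1/2)$, as small as desired.

**Assumption 1.** The entries of $\tilde P$ lie in $[b,1]$, and its smaller singular value is at least $b$. Each row community and each column community has at least $bn$ pure nodes.

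By [2, Proposition 1], the memberships are identifiable up to relabelling. Relabelling can only interchange $H_+$ and $H_-$, so $H$ is identifiable.

### 2.2. Sparsity scaling

Let $d=n\rho$, and let $d_0=d_0(b)$ be a sufficiently large constant.

**Assumption 2.** One of the following holds, and $T$ is defined accordingly.

- **(S)** $d_0\le d=o(L)$, and $T=L/\log(L/d)$.
- **(D)** $d/L\to\infty$, $d\le n^{1-b}$, and $T=\sqrt{dL}$.

In (S), $T$ is the first-order size of the maximum degree. For a law $\mu$ on $[-1,1]^2$, define the Fisher informations
$$\mathcal I_r(u)=\int\frac{(\partial_u\omega)^2}{\omega}(u,y)\,\mu(dx,dy),\qquad \mathcal I_c(v)=\int\frac{(\partial_v\omega)^2}{\omega}(x,v)\,\mu(dx,dy),$$
and the weight
$$s_\mu(u,v)=\begin{cases}\sqrt{1-u^2}+\sqrt{1-v^2}&\text{in (S)},\\[2pt] \sqrt{\mathcal I_r(u)^{-1}+\mathcal I_c(v)^{-1}}&\text{in (D)}.\end{cases}$$
Assumption 1 gives $|\partial_u\omega|\ge b/2$ at one of $v=\pm1$, and likewise for $\partial_v\omega$. Hence both informations lie in $[c,C]$ for $\mu=\mu_n$.

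## 3. An algorithm for the asymmetry index

The estimator uses $\rho$, $b$ and a small $\epsilon>0$. We first explain its ingredients.

Take disjoint node sets $I,J$ and weights $g,f\in\mathbb R^J$. For $i\notin J$,
$$\theta_i:=\Big(\frac1d\sum_{j\in J}g_j\Omega(i,j),\ \frac1d\sum_{j\in J}f_j\Omega(j,i)\Big)=(\alpha_r+\gamma_ru_i,\ \alpha_c+\gamma_cv_i),\tag{1}$$
with coefficients that do not depend on $i$. Thus inaccurate weights distort the memberships only by two affine maps. We estimate $e^{\mathrm i\xi'\theta_i}$ by
$$Z_i(\xi)=\prod_{j\in J}\Big(1+\frac{\mathrm i\xi_1g_jA(i,j)}d\Big)\Big(1+\frac{\mathrm i\xi_2f_jA(j,i)}d\Big).$$
In (D), put $\hat\varphi=\mathrm{av}_IZ_i$. In (S), put $m=\lfloor(1-\epsilon)T\rfloor$ and let $\hat\varphi$ be the Taylor polynomial of degree $m$ of $\mathrm{av}_IZ_i$ at zero. For a polynomial $q$ of degree at most $m$, we then estimate $\mathrm{av}_Iq(\theta_i)$ by $\hat{\mathcal L}q=q(-\mathrm i\nabla)\hat\varphi(0)$.

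Next we smooth the absolute value. Bernstein's constant is
$$\beta_*=\inf_G\ \sup_{t\in\mathbb R}\big||t|-G(t)\big|=0.28016\ldots,\tag{2}$$
where $G$ ranges over entire functions of exponential type at most one; see [12], and [11] for the value.

**Lemma 1.** *Let $\epsilon,c>0$.*

*(a) There is an even continuous function $\psi$ with $|\psi|\le\beta_*+\epsilon$, $\psi(t)=O(t^{-4})$ at infinity, and $\mathscr F\psi(\xi)=2/\xi^2$ for $|\xi|\ge1$. There is a bounded function $\kappa$ such that, for all $U>0$,*
$$|x|+\frac{\psi(Ux)}U=\frac{\psi(0)}U+\int_0^U(1-\cos\xi x)\,\frac{\kappa(\xi/U)}{\xi^2}\,d\xi.\tag{3}$$

*(b) There are probability measures $\nu_0,\nu_1$ on $\mathbb R$ with finite first moments, whose characteristic functions agree on $[-1,1]$, and with $\int|t|\,d(\nu_1-\nu_0)\ge2(\beta_*-\epsilon)$.*

*(c) Restrictions of functions in $\mathcal B_c$ are dense in $C_0([0,\infty))$ and in $C_0([0,\infty)^2)$, respectively.*

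**Lemma 2.** *For all large $m$, there is a polynomial $Q$ of total degree at most $m$ such that, on $[-1,1]^2$,*
$$\big|Q(u,v)-|u-v|\big|\le\frac{2\beta_*}m\min\big(\sqrt{1-u^2},\sqrt{1-v^2}\big)\mathbf 1\{|u-v|\le\epsilon/2\}+\frac{C\epsilon}m .$$
*The absolute values of its coefficients sum to at most $C^m$.*

Let $c_0,c_1$ be small constants depending on $b$. By Lemma 1(c), we can fix:

- $\Psi\in\mathcal B_{c_0}$ with $|\Psi|\le1$ on $(-\infty,0]$, $\Psi\ge-1$ on $[0,\epsilon]$, and $\Psi(\epsilon)\ge10/b$;
- $\Xi\in\mathcal B_{c_1}$ within $\epsilon$ of $\psi(x-y)(1-\min(x,y))_+$ on $[0,\infty)^2$.

Both algorithms use the following two steps.

`PCA step on J.` Set to zero the rows and columns of $A(J,J)$ whose sums exceed $8\rho|J|$, and call the result $\tilde A$. Let $\mathsf C$ be the projection orthogonal to the all-ones vector. Return the signs $g$ of the leading right singular vector of $\mathsf C\tilde A$, and the signs $f$ of the leading left singular vector of $\tilde A\mathsf C$.

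`Vertex hunting (VH) step on (I, J, g, f).` Compute
$$N(\tau)=\frac1{2\pi}\int\mathscr F\Psi(\xi)\,e^{-\mathrm i\xi T\tau}\hat\varphi(\xi T,0)\,d\xi,\qquad \hat\theta_+=\frac\epsilon T+\sup\{\tau:N(\tau)>2\}.$$
Obtain $-\hat\theta_-$ in the same way from $-g$. Return the increasing affine map $\ell_r$ from $[\hat\theta_-,\hat\theta_+]$ onto $[-1,1]$, and its analogue $\ell_c$ for the second coordinate.

**Algorithm 1 (regime S).**

1. Split the nodes uniformly at random into two halves $I,J$.
2. Run the PCA step on $J$ and the VH step on $(I,J,g,f)$.
3. Set $\hat H_\pm=\hat{\mathcal L}\big[Q(\ell_r(\theta_1),\pm\ell_c(\theta_2))\big]$ and return $\hat H=\min(\hat H_+,\hat H_-)$.

**Algorithm 2 (regime D).**

1. Choose disjoint sets $J_0,I_0,I$ of size $\lfloor\epsilon n\rfloor$ uniformly at random. Let $J$ contain the remaining nodes.
2. Run the PCA step on $J_0$. Rescale the numbers $\sum_{j\in J_0}g_jA(i,j)$, $i\notin J_0$, affinely to have minimum $-1$ and maximum $1$, and call them $\tilde u_i$. Define $\tilde v_i$ similarly. Fit a bi-affine $\tilde\omega(\tilde u_i,\tilde v_j)$ to $A(i,j)/\rho$ by least squares over $i,j\in J$.
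3. Divide $[-1,1]^2$ into a fixed number of cells of side at most $\epsilon^2$. For the cell with centre $(z_1,z_2)$, set
$$\tilde{\mathcal I}_r=\frac1n\sum_{j\in J}\frac{(\partial_u\tilde\omega)^2}{\tilde\omega}(z_1,\tilde v_j),\qquad g_j=\frac1{\tilde{\mathcal I}_r}\frac{\partial_u\tilde\omega}{\tilde\omega}(z_1,\tilde v_j).$$
Define $\tilde{\mathcal I}_c$ and $f_j$ using $\partial_v$ at $(\tilde u_j,z_2)$. Put $\tilde s^2=\tilde{\mathcal I}_r^{-1}+\tilde{\mathcal I}_c^{-1}$ and $U=(1-\epsilon)T/\tilde s$. Run the VH step on $(I_0,J,g,f)$.
4. For $i\in I$, use the cell containing $(\tilde u_i,\tilde v_i)$, and let
$$\Phi(u,v)=|u-v|+\frac{\psi(U(u-v))-\Xi(U(1-u),U(1-v))-\Xi(U(1+u),U(1+v))}U.$$
By (3) and Fourier inversion, $\Phi(\ell_r(\theta_1),\pm\ell_c(\theta_2))$ is an integral of exponentials $e^{\mathrm i\xi'\theta}$. Replace each exponential by $Z_i(\xi)$ to obtain $W_i^\pm$.
5. Set $\hat H_\pm=\mathrm{av}_IW_i^\pm$ and return $\hat H=\min(\hat H_+,\hat H_-)$.

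If any step is undefined, return zero.

## 4. Theoretical results

Call a node set *good* if each of the four communities has pure nodes making up at least a fraction $b/2$ of it. In the next three lemmas, Assumptions 1 and 2 hold and all node sets have size of order $n$.

**Lemma 3.** *If $J$ is good and $\rho|J|\ge d_0/3$, then the PCA step gives $|\gamma_r|,|\gamma_c|\ge c|J|/n$ with high probability.*

**Lemma 4.** *Let the weights be fixed, and bounded by $1$ in (S) and by $C$ in (D).*

*(a) In (D), for $\|\xi\|\le CT$,*
$$|\mathbb EZ_i(\xi)-e^{\mathrm i\xi'\theta_i}|\le\frac{C\|\xi\|^2}n,\qquad \mathbb E|Z_i(\xi)|^2\le\exp\frac{\xi_1^2V_i^r+\xi_2^2V_i^c}d,$$
*where $V_i^r=n^{-1}\sum_Jg_j^2\omega(u_i,v_j)$ and $V_i^c=n^{-1}\sum_Jf_j^2\omega(u_j,v_i)$.*

*(b) In (S), $\sum_q\mathbb E|\hat{\mathcal L}q-\mathrm{av}_Iq(\theta_i)|\le n^{-\epsilon/3}$ for large $n$, where $q$ ranges over monomials of degree at most $m$.*

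*(c) In both regimes, $\sup_{\|\xi\|\le c_0T}\mathbb E|\hat\varphi(\xi)-\mathrm{av}_Ie^{\mathrm i\xi'\theta_i}|\to0$.*

**Lemma 5.** *In the setting of Lemma 4, suppose that $I$ is good and $|\gamma_r|\ge c$. With high probability, for all $u\in[-1,1]$, the number $\ell_r(\alpha_r+\gamma_ru)$ lies in $[-1,1]$ and is within $C\epsilon/T$ of $\mathrm{sgn}(\gamma_r)u$. The same holds for columns.*

These lemmas give an error bound for every network in the model.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\epsilon$ is sufficiently small. Let*
$$\mathcal M_\pm=\{i:\ |u_i|<1,\ |v_i|<1,\ |u_i\mp v_i|\le\epsilon\}.$$
*With high probability, uniformly over the parameters, and after possibly interchanging $\hat H_+$ and $\hat H_-$,*
$$|\hat H_\pm-H_\pm|\le\frac1T\Big(\frac{\beta_*}n\sum_{i\in\mathcal M_\pm}s_{\mu_n}(u_i,v_i)+C\epsilon\Big).$$

For the converse we need to compare two priors on whole networks. Write $\zeta_i=(u_i,v_i)$.

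**Lemma 6.** *Let $\tilde P$ have entries in $[b,1]$, and let $\rho\le1/2$. For each $i$, let $\lambda_i^0,\lambda_i^1$ be laws on $[-1,1]^2$ supported within sup-distance $h\le2$ of a point $z_i\in[-1,1]^2$. Put $\lambda_i^\tau=(1-\tau)\lambda_i^0+\tau\lambda_i^1$. Let $\mathbb P_\tau$ be the law of $A$ when the $\zeta_i\sim\lambda_i^\tau$ are independent.*

*For $j\ne i$ and fixed $\zeta_{-i}$, let $p_\zeta$ be the probability mass function of $(A(i,l),A(l,i))_{l\ne i,j}$ when $\zeta_i=\zeta$. Suppose that*
$$\sum_a\frac{\big(\int q(\zeta)p_\zeta(a)\,(\lambda_i^1-\lambda_i^0)(d\zeta)\big)^2}{\int p_\zeta(a)\,\lambda_i^\tau(d\zeta)}\le\chi^2\tag{4}$$
*for all $i\neq j$, all $\tau\in(0,1)$, all $\zeta_{-i}$ in the supports, and all nine monomials $q$ of degree at most two in each coordinate of $(\zeta-z_i)/h$. Then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le Cn(1+dh^2)\chi^2.$$

Changing one node at a time would give $n^2\chi^2$ on the right, which is too weak for the exact constant in (D).

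Fix $\tilde P$ as in Assumption 1. For a set $\Theta$ of membership pairs $(\Pi_r,\Pi_c)$, define the minimax risk
$$R(\Theta)=\inf\Big\{t:\ \inf_{\hat H}\sup_\Theta\mathbb P(|\hat H-H|>t)\le\tfrac14\Big\}.$$
The results below are unchanged if $1/4$ is replaced by any level in $(0,1/2)$.

Let $\Theta(\mu,\delta)$ contain the memberships whose law $\mu_n$ can be coupled with $\mu$ so that, with probability at least $1-\delta$, corresponding coordinates differ by at most $\delta$ and are either both pure or both mixed. The following is our main result.

**Theorem 2.** *Suppose Assumption 2 holds. Let $\mu$ give mass greater than $b$ to each of the four sides of $[-1,1]^2$, and suppose $\int|u-v|\,d\mu<\int|u+v|\,d\mu$. Let $\mathcal D=\{(z,z):|z|<1\}$. Then*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \Big|\,T\,R(\Theta(\mu,\delta))-\beta_*\int_{\mathcal D}s_\mu\,d\mu\,\Big|=0 .$$
*The lower bound allows the estimator to know $\tilde P$ and $\mu$. The upper bound is attained as $\epsilon\downarrow0$ by Algorithms 1 and 2, which know neither.*

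**Corollary 1.** *Fix $\eta\in[b,1/2)$. Let $\Theta_\eta$ contain all memberships with at least $\eta n$ pure nodes in each row and column community. In (S),*
$$R(\Theta_\eta)\sim2(1-2\eta)\beta_*\,\frac{\log(\log n/d)}{\log n}.$$
*In (D), if $\rho\tilde P$ has diagonal entries $p$ and off-diagonal entries $q$, then*
$$R(\Theta_\eta)\sim(1-2\eta)\beta_*\sqrt{\frac{2(p+q)}{\eta\,n(p-q)^2\log n}} .$$

**Remark 1.** In (S), a symmetric node with membership $(x,1-x)$ has weight $4\sqrt{x(1-x)}$. The leading term therefore does not depend on $\tilde P$. For $d=(\log n)^{o(1)}$, it does not depend on $d$ either. Qing and Wang report asymmetry and the fraction of highly mixed nodes as separate statistics. Theorem 2 connects the two: the mixedness of the symmetric nodes determines how precisely asymmetry can be measured.

## 5. Discussions

For two communities, Theorem 2 gives the exact first-order cost of measuring asymmetry on both sides of the logarithmic degree scale. We have not determined the constant when $d\asymp\log n$, when $\rho=n^{-o(1)}$, or when there are three or more communities. We also have not identified the smallest admissible $d_0$. The results are asymptotic with logarithmic rates, and we make no claim about the numerical performance of the algorithms on networks as small as those in [2].

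## References

[1] K. Rohe, T. Qin, B. Yu, Co-clustering directed graphs to discover asymmetries and directional communities, Proc. Natl. Acad. Sci. USA 113 (2016).

[2] H. Qing, J. Wang, Directed mixed membership stochastic blockmodel, arXiv:2101.02307.

[3] E. M. Airoldi, D. M. Blei, S. E. Fienberg, E. P. Xing, Mixed membership stochastic blockmodels, J. Mach. Learn. Res. 9 (2008).

[4] J. Jin, Z. T. Ke, A sharp lower bound for mixed-membership estimation, arXiv:1709.05603.

[5] E. Abbe, S. Li, A. Sly, Learning sparse graphons and the generalized Kesten–Stigum threshold, arXiv:2006.07695.

[6] R. Brahma, J. Agterberg, Y. Chen, Two-sample hypothesis testing for subspace equality in network data, arXiv:2606.06482.

[7] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999).

[8] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Inform. Theory 62 (2016).

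[9] J. Jiao, Y. Han, T. Weissman, Minimax estimation of the $L_1$ distance, arXiv:1705.00807.

[10] Z. Miao, W. Kong, R. K. Vinayak, W. Sun, F. Han, Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics, arXiv:2106.03022.

[11] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).

[12] D. S. Lubinsky, On the Bernstein constants of polynomial approximation, Constr. Approx. 25 (2007).

[13] C. M. Le, E. Levina, R. Vershynin, Concentration and regularization of random graphs, arXiv:1506.00669.

## Appendix A. Approximation

### A.1. Proof of Lemma 1

We use the Paley–Wiener–Schwartz theorem: a continuous function of polynomial growth on $\mathbb R$ has spectrum in $[-a,a]$ exactly when it extends to an entire function of exponential type at most $a$. Away from zero, the Fourier transform of $|t|$ is $-2/\xi^2$.

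Let $\vartheta$ be smooth and even, zero near the origin, and equal to one for $|\xi|\ge1/2$. Define $\psi_1$ by $\mathscr F\psi_1=2\vartheta/\xi^2$. Then $\psi_1$ is continuous and rapidly decreasing, and $G_1=|t|+\psi_1$ has spectrum in $[-1/2,1/2]$.

For $0<\tau<1/2$, let $w(t)=(\sin(\tau t/4)/(\tau t/4))^4$. This function takes values in $[0,1]$, has spectrum in $[-\tau,\tau]$, and tends to one locally uniformly as $\tau\to0$.

(a) By (2), there is a real even $G$ of type at most one with $|G-|t||\le\beta_*+\tau$. Put $\psi_2=w(G-|t|)+(1-w)\psi_1$. Then $\psi_2=O(t^{-4})$ and $\limsup_{\tau\to0}\|\psi_2\|_\infty\le\beta_*$. Moreover, $|t|+\psi_2=G_1+w(G-G_1)$ has spectrum in $[-1-\tau,1+\tau]$.

Take $\psi(t)=(1+\tau)\psi_2(t/(1+\tau))$ with $\tau$ small. Fourier inversion and the identity $|t|=\frac2\pi\int_0^\infty(1-\cos\xi t)\xi^{-2}d\xi$ give (3), with $\kappa=(2-\xi^2\mathscr F\psi)/\pi$.

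(b) By (2), the uniform distance from $\psi_1$ to $\mathcal B_1$ is at least $\beta_*$. The Hahn–Banach theorem in $C_0(\mathbb R)$ gives a signed measure $\sigma_0$ of norm one that annihilates $\mathcal B_1$ and satisfies $-\int\psi_1d\sigma_0\ge\beta_*$. Its Fourier transform vanishes on $[-1,1]$.

The measure $\sigma=w\sigma_0$ has norm at most one and a finite first moment, and its transform vanishes on $[-1+\tau,1-\tau]$. Since $wG_1$ is integrable with spectrum in $[-1,1]$, we have $\int G_1d\sigma=0$. Hence
$$\int|t|\,d\sigma=-\int w\psi_1\,d\sigma_0\ge\beta_*-o(1)\qquad(\tau\to0).$$
The positive and negative parts of $\sigma$ have equal mass, at most $1/2$. Normalize them and push them forward by $t\mapsto(1-\tau)t$ to obtain $\nu_1$ and $\nu_0$.

(c) Suppose a finite signed measure on $[0,\infty)$ annihilates $\mathcal B_c$. Its Fourier transform is holomorphic in a half-plane, continuous up to the boundary, and zero on $(-c,c)$. By Schwarz reflection it vanishes identically, so the measure is zero. This proves density on the half-line. Sums of tensor products give density on the quadrant. ∎

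### A.2. Proof of Lemma 2

Consider the even $\pi$-periodic function
$$|\sin x|+\frac1m\sum_{l\in\mathbb Z}\psi(m(x-l\pi)).$$
At an even frequency $|\xi|>m$, its Fourier coefficient is $-\frac2{\pi(\xi^2-1)}+\frac2{\pi\xi^2}=O(\xi^{-4})$. Deleting these frequencies gives a trigonometric polynomial $S$ with $S(x)=|\sin x|+\psi(mx)/m+O(m^{-3})$ on $[-\pi/2,\pi/2]$. For large $m$, therefore,
$$\big|S(x)-|\sin x|\big|\le\frac{\beta_*}m\mathbf 1\{|\sin x|\le\epsilon/4\}+\frac{2\epsilon}m.\tag{5}$$

We now factor $|u-v|$ and approximate each factor, as [9] does with a different factorization. Write $u=\cos a_1$ and $v=\cos a_2$ with $a_1,a_2\in[0,\pi]$. Set $x=(a_1-a_2)/2$ and $y=(a_1+a_2)/2$. Then $|u-v|=2|\sin x|\sin y$, and we define $Q=2S(x)S(y)$. With $\mathsf T_j$ the Chebyshev polynomials,
$$\cos2jx\cos2ly+\cos2lx\cos2jy=\mathsf T_{j+l}(u)\mathsf T_{|j-l|}(v)+\mathsf T_{|j-l|}(u)\mathsf T_{j+l}(v).$$
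Thus $Q$ is a polynomial in $(u,v)$ of total degree at most $m$.

We have $|\sin x|\le\sin y$, because $\sin^2y-\sin^2x=\sin a_1\sin a_2$. So (5) bounds the error of $Q$ by
$$\frac{2\beta_*}m\sin y\ \mathbf 1\{|\sin x|\le\epsilon/4\}+\frac{C\epsilon}m.$$
When the indicator is one, $|u-v|\le\epsilon/2$ and $\sin y\le\min(\sin a_1,\sin a_2)+\epsilon/4$. This gives the stated error.

Finally, $Q$ is bounded on the square, so its Chebyshev coefficients are bounded. The coefficients of $\mathsf T_j$ have absolute sum at most $3^j$, which proves the last claim. ∎

## Appendix B. Proof of the upper bound

### B.1. Proof of Lemma 3

We use [13, Theorem 2.1] in the following form. Consider a graph on $N$ vertices with independent edges and largest edge probability $p$. With probability at least $1-1/N$, deleting the edges at any set of at most $10/p$ vertices leaves an adjacency matrix within $C(\sqrt{Np}+\sqrt\Delta)$ of the original mean in spectral norm. Here $\Delta$ is the remaining maximum degree.

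Put $D=\rho|J|$. The row sums of $A(J,J)$ are independent, and each exceeds $8D$ with probability at most $e^{-D}$. The probability that more than $1/\rho$ do so is at most $(eDe^{-D})^{1/\rho}=o(1)$. The same holds for columns. Applying the quoted theorem to the bipartite graph of $A(J,J)$ gives $\|\tilde A-\Omega(J,J)\|\le C\sqrt D$ with high probability.

Let $w_j=\partial_u\omega(\cdot,v_j)$. Then $\mathsf C\,\Omega(J,J)=\rho(\mathsf Cu_J)w'$ has rank one. Since $J$ is good, $\|\mathsf Cu_J\|^2\ge b|J|$ and $\|w\|_1\ge b^2|J|/4$. The nonzero singular value is therefore at least $cD$.

By Wedin's theorem, a multiple $\bar w$ of the computed singular vector satisfies $\|\bar w-w\|_1\le C|J|/\sqrt D$. Consequently,
$$n|\gamma_r|=|g'w|\ge\|w\|_1-2\|\bar w-w\|_1\ge c|J|$$
when $d_0$ is large. The argument for $\gamma_c$ is symmetric. ∎

### B.2. Proof of Lemma 4

(a) We have $\mathbb EZ_i=\prod_e(1+\mathrm ia_e)$ for at most $2n$ real numbers $a_e$, with $|a_e|\le C\|\xi\|/n$ and $\sum a_e=\xi'\theta_i$. The first bound follows from $|\log(1+\mathrm ia)-\mathrm ia|\le a^2/2$ and $T^2=o(n)$. The second follows from independence and $1+x\le e^x$.

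(b) For $q=\theta_1^k\theta_2^l$, we have $\hat{\mathcal L}q=\mathrm{av}_IM_i^rM_i^c$, where
$$M_i^r=d^{-k}\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\ \prod_{t=1}^kg_{j_t}A(i,j_t)$$
and $M_i^c$ is the analogous sum over $l$ incoming edges. All these variables are independent. Tuples with a repeated index account for a bias of at most $m^2/n$.

Let $D_i=\sum_JA(i,j)$. Its falling factorials satisfy $\mathbb E(D_i)_t\le d^t$, and $|M_i^r|\le(D_i)_k/d^k$. Therefore
$$\mathbb E(M_i^r)^2\le d^{-2k}\sum_{t=0}^k\binom kt^2t!\,\mathbb E(D_i)_{2k-t}\le(1+k/d)^k.$$
It follows that $\mathbb E(M_i^rM_i^c)^2\le(1+m/d)^m\le n^{1-\epsilon+o(1)}$. Average over $I$ and sum over at most $(m+1)^2$ monomials.

(c) In (D), choose $c_0$ so that the second moment in (a) is at most $\sqrt n$. In (S), take $c_0\le1/20$ and apply (b) to the Taylor polynomial of $e^{\mathrm i\xi'\theta}$. Its remainder is at most $(2ec_0T/m)^m=o(1)$, and its coefficients have absolute sum at most $e^{2c_0T}=n^{o(1)}$. ∎

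### B.3. Proof of Lemma 5

Since $\mathscr F\Psi$ is integrable, Lemma 4(c) and Markov's inequality give, with high probability,
$$\sup_\tau\big|N(\tau)-\mathrm{av}_I\Psi(T(\theta_{i1}-\tau))\big|\le1.$$
Let $\theta_+=\alpha_r+|\gamma_r|$. For $\tau\ge\theta_+$, all arguments of $\Psi$ are nonpositive, so $N(\tau)\le2$. At $\tau=\theta_+-\epsilon/T$, all arguments are at most $\epsilon$, and a fraction at least $b/2$ equal $\epsilon$. There $N(\tau)\ge5-1-1=3$.

Hence $\theta_+\le\hat\theta_+\le\theta_++\epsilon/T$. The lower endpoint is treated symmetrically. The estimated interval thus contains the true one and exceeds it by at most $\epsilon/T$ at each end. Since $|\gamma_r|\ge c$, the claim follows. ∎

### B.4. Proof of Theorem 1

With high probability, every part of the random split is good. Averages of fixed bounded node quantities over $I$ differ from their averages over all nodes by $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(1/T)$. It therefore suffices to prove the bound with averages over $I$.

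Relabel the communities so that the slopes from the PCA step are positive. We treat $H_+$, since reversing the column labels gives $H_-$. Write $\hat u_i=\ell_r(\theta_{i1})$ and $\hat v_i=\ell_c(\theta_{i2})$. These quantities appear only in the analysis.

**Regime (S).** Condition on $A(J,J)$. By Lemmas 3 and 5, $(\hat u_i,\hat v_i)$ lies in the square and is within $C\epsilon/T$ of $(u_i,v_i)$. The maps $\ell_r,\ell_c$ have bounded coefficients, so the coefficients of $Q(\ell_r,\ell_c)$ have absolute sum at most $C^m=n^{o(1)}$.

Lemma 4(b) controls all monomials simultaneously. It therefore applies to this data-dependent polynomial and gives
$$\hat H_+=\mathrm{av}_IQ(\hat u_i,\hat v_i)+o_{\mathbb P}(1/T).$$
Now apply Lemma 2. Its weight $2\min(\sqrt{1-u^2},\sqrt{1-v^2})$ is continuous, is at most $s_{\mu_n}(u,v)$, and vanishes if either coordinate is pure. This proves the bound.

**Regime (D).** Lemma 3, Bernstein's inequality and $d/L\to\infty$ give
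$$\max_{i\notin J_0}\big(|\tilde u_i-u_i|+|\tilde v_i-v_i|\big)=o_{\mathbb P}(1).$$
The least-squares regressors are independent of $A(J,J)$. Because $J$ is good, their Gram matrix has smallest eigenvalue at least $cn^2$. Hence $\tilde\omega-\omega=o_{\mathbb P}(1)$ uniformly.

It follows that, with high probability, the weights in every cell are bounded and the slopes in (1) are $1+o(1)$. For a node assigned to a given cell,
$$V_i^r+V_i^c\le(1+C\epsilon^2)\tilde s^2,\qquad|\tilde s-s_{\mu_n}(u_i,v_i)|\le C\epsilon.\tag{6}$$
Lemma 5 applies in each of the finitely many cells. So $(\hat u_i,\hat v_i)$ again lies in the square and is within $C\epsilon/T$ of $(u_i,v_i)$. None of these steps uses $A(I,J)$ or $A(J,I)$. Conditionally on all other entries, the $W_i^+$ are independent.

*Stochastic error.* Write $\hat u_i-\hat v_i=a_0+a'\theta_i$, where $a=(1,-1)'+o(1)$ and $a_0$ is bounded. In (3), the algorithm replaces the cosine by $Y_i(\xi)=\mathrm{Re}\,e^{\mathrm i\xi a_0}Z_i(\xi a)$. By Lemma 4(a), the resulting integral has bias $O(T/n)=o(1/T)$.

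For $\xi\le1$, the power series of the even function $Y_i$ gives
$$|1-Y_i(\xi)|\le\xi^2\exp\Big(C+\frac Cd\sum_{j\in J}\big(A(i,j)+A(j,i)\big)\Big),$$
whose $L^2$ norm is $O(\xi^2)$. By (6) and Lemma 4(a), $\|Y_i(\xi)\|_{L^2}$ is at most $C$ for $\xi\le\sqrt d$, and at most $n^{(1-\epsilon)/2}$ for $\xi\le U$. Minkowski's inequality now bounds the standard deviation of the averaged integral by
$$O\big(n^{-1/2}+n^{-\epsilon/2}d^{-1/2}\big)=o(1/T).$$

If $c_1$ is small, the terms containing $\Xi$ use only frequencies $\|\xi\|\le c_0T$, with total weight $O(1/T)$. At those frequencies $Z_i$ has bias $o(1)$ and second moment at most $\sqrt n$. Therefore
$$\hat H_+=\mathrm{av}_I\Phi(\hat u_i,\hat v_i)+o_{\mathbb P}(1/T).$$

*Approximation error.* Put $k_\pm=(1-U\min(1\mp\hat u_i,1\mp\hat v_i))_+$. By the choice of $\Xi$,
$$U\big|\Phi(\hat u_i,\hat v_i)-|\hat u_i-\hat v_i|\big|\le|\psi(U(\hat u_i-\hat v_i))|\,|1-k_+-k_-|+2\epsilon.$$
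The right side is always at most $\beta_*+3\epsilon$. It is at most $C\epsilon$ for $i\notin\mathcal M_+$, for one of two reasons:

- If $|u_i-v_i|>\epsilon$, the factor involving $\psi$ tends to zero.
- If $|u_i-v_i|\le\epsilon$ and one coordinate is pure, then one of $k_\pm$ is at least $1-C\epsilon$ and the other is zero.

Finally, (6) gives $1/U\le(s_{\mu_n}(u_i,v_i)+C\epsilon)/T$. ∎

## Appendix C. Proof of optimality

### C.1. Proof of Lemma 6

Fix $\tau\in(0,1)$ and work under the joint law of $(\zeta,A)$. Let
$$\phi_i=\frac{d(\lambda_i^1-\lambda_i^0)}{d\lambda_i^\tau}(\zeta_i),\qquad r_i=\mathbb E[\phi_i\mid A,\zeta_{-i}].$$
Each $\phi_i$ has mean zero. Differentiating the product prior gives $\partial_\tau\log\mathbb P_\tau(A)=\mathbb E[\sum_ir_i\mid A]$. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac12\int_0^1\Big(\mathbb E\Big(\sum_ir_i\Big)^2\Big)^{1/2}d\tau.\tag{7}$$

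For $j\ne i$, let $r_i^j$ be the conditional mean of $\phi_i$ given $(\zeta_l)_{l\ne i,j}$ and all entries in row or column $i$ other than $A(i,j)$ and $A(j,i)$. This variable is a function of $(A,\zeta_{-j})$ and is independent of $\zeta_j$. Thus $\mathbb E[r_i^jr_j]=\mathbb E[r_i^j\phi_j]=0$, and likewise $\mathbb E[r_ir_j^i]=0$. Given $(\zeta_l)_{l\ne i,j}$, the variables $r_i^j$ and $r_j^i$ are independent and centred. Therefore
$$\mathbb E[r_ir_j]=\mathbb E[(r_i-r_i^j)(r_j-r_j^i)].\tag{8}$$

Let $\langle\cdot\rangle$ denote the posterior mean over $\zeta_i$ given $\zeta_{-i}$ and $(A(i,l),A(l,i))_{l\ne i,j}$. Put $Y=\max_q|\langle\phi_iq\rangle|$, with the maximum over the nine monomials. By (4), $\mathbb EY^2\le9\chi^2$.

Let $\Lambda_0$ and $\Lambda_1$ be the likelihoods of $A(i,i)$ and of $(A(i,j),A(j,i))$, each divided by its value at $\zeta_i=z_i$. Then
$$r_i^j=\frac{\langle\phi_i\Lambda_0\rangle}{\langle\Lambda_0\rangle},\qquad r_i=\frac{\langle\phi_i\Lambda_0\Lambda_1\rangle}{\langle\Lambda_0\Lambda_1\rangle}.$$
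Both likelihood ratios are at least $c$ on the square. Both are bi-affine in $(\zeta_i-z_i)/h$ with bounded coefficients. The coefficients of $\Lambda_1-1$ are at most $Ch(\rho+A(i,j)+A(j,i))$ in absolute value. Hence
$$|r_i|\le CY,\qquad|r_i-r_i^j|\le Ch\big(\rho+A(i,j)+A(j,i)\big)Y.$$
Given $\zeta$, the two displayed entries are independent of $Y$. So $\mathbb E(r_i-r_i^j)^2\le C\rho h^2\chi^2$. By (8),
$$\mathbb E\Big(\sum_ir_i\Big)^2\le Cn\chi^2+Cn^2\rho h^2\chi^2,$$
and (7) completes the proof. ∎

### C.2. Proof of Theorem 2

**Upper bound.** For small $\delta$, Assumption 1 holds throughout $\Theta(\mu,\delta)$, and $H_--H_+$ is bounded away from zero. The error of $\hat H$ is then the error in estimating $H_+$, with high probability. Also $\|s_{\mu_n}-s_\mu\|_\infty\le C\delta$, and $s_\mu$ is continuous. The defining coupling therefore bounds the average in Theorem 1 by
$$\int s_\mu\,\mathbf 1\{|u|<1,\ |v|<1,\ |u-v|\le\epsilon+2\delta\}\,d\mu$$
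plus a term tending to zero with $\delta$. Let $\delta\downarrow0$ and then $\epsilon\downarrow0$.

**Lower bound.** Round all mixed coordinates by a common rule to a finite subset of $(-1,1)$, leaving pure coordinates fixed. As the mesh tends to zero, the integral over $\mathcal D$ decreases by at most $o(1)$, and a small neighbourhood of the rounded law lies in $\Theta(\mu,\delta)$. We may thus assume that $\mu$ has finite support.

Choose centres $z_i$ in that support with empirical frequencies tending to $\mu$. If $z_i\notin\mathcal D$, let both priors for node $i$ be the point mass at $z_i$. For $z_i=(z,z)\in\mathcal D$, we construct priors from the measures $\nu_0,\nu_1$ of Lemma 1(b). Write $s=s_\mu(z,z)$.

*Regime (S).* Let $m=\lceil(1+\epsilon)T\rceil$, $h=2$ and $z=\cos a_0$. Under $\lambda_i^k$, $k\in\{0,1\}$, set $\zeta_i=z_i$ with probability $\epsilon$. Otherwise set
$$\zeta_i=\big(\cos(a_0+t/m),\ \cos(a_0-t/m)\big),\qquad t\sim\nu_k.$$
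On this curve, $|u-v|=s|\sin(t/m)|$. A polynomial of degree at most $m$ in $\zeta_i$ is a combination of the functions $e^{\mathrm ilt/m}$ with $|l|\le m$. It therefore has the same mean under both priors.

Write $p_\zeta/p_{z_i}=\prod_e(1+\delta_e(\zeta)X_e)$, where the $X_e$ are the entries standardized under $p_{z_i}$. Each $\delta_e$ is affine in $\zeta$ and satisfies $\delta_e^2\le C\rho$. The products $\prod_{e\in S}X_e$ are orthonormal. After multiplication by $q$ and integration against $\lambda_i^1-\lambda_i^0$, all terms with $|S|\le m-4$ vanish. The denominator in (4) is at least $\epsilon p_{z_i}(a)$. We may thus take
$$\chi^2=\frac4\epsilon\sum_{l>m-4}\frac{(Cd)^l}{l!}\le n^{-1-\epsilon+o(1)}.$$

*Regime (D).* Choose $M\ge1$ with $(M\sinh(1/M))^2<1+\epsilon$, and put
$$m=\lceil(1+\epsilon)ML\rceil,\qquad h_z=Ms\sqrt{L/d},\qquad h=2\max_zh_z.$$
Let $\zeta(x)=(z+\alpha x,\ z-(1-\alpha)x)$, where $\alpha=1/(s^2\mathcal I_r(z))$. Then $u-v=x$. Under $\lambda_i^k$, take $\zeta_i=\zeta(x)$ as follows:

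- with probability $1-\epsilon$, let $x=h_z\sin(t/m)$ with $t\sim\nu_k$;
- with probability $\epsilon$, let $x=h_z\cosh(1/M)\sin\vartheta$ with $\vartheta$ uniform on $[0,2\pi]$.

Every node stays within $h=o(1)$ of its centre. Uniformly for $|x|\le h$ and $\zeta_{-i}$ in the supports, the Fisher information of $p_x:=p_{\zeta(x)}$ is therefore
$$(1+o(1))\,d\,\big(\alpha^2\mathcal I_r(z)+(1-\alpha)^2\mathcal I_c(z)\big)=(1+o(1))\,d/s^2.\tag{9}$$

Fix an outcome $a$, and let $\Gamma(\vartheta)$ be $q(\zeta(x))p_x(a)$ evaluated at $x=h_z\sin\vartheta$. This is a real trigonometric polynomial. The difference of the priors annihilates its frequencies $|l|\le m$. Shifting the contour bounds its $l$th Fourier coefficient by $e^{-|l|/M}\mathbb E_\vartheta|\Gamma(\vartheta+\mathrm i/M)|$. Consequently,
$$\Big|\int q\,p_\zeta(a)\,d(\lambda_i^1-\lambda_i^0)\Big|\le4Me^{-m/M}\,\mathbb E_\vartheta|p_{x+\mathrm iy}(a)|,$$
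where now $x=h_z\cosh(1/M)\sin\vartheta$ and $y=h_z\sinh(1/M)\cos\vartheta$.

The likelihood of each entry is affine in $x$. Thus $|p_{x+\mathrm iy}|^2=p_x^2\prod_e(1+y^2S_e^2)$, where $S_e$ is the score of entry $e$ at $x$. The denominator in (4) is at least $\epsilon\,\mathbb E_\vartheta p_x(a)$. By Cauchy–Schwarz, independence and (9), the left side of (4) is at most
$$\frac{16M^2}\epsilon e^{-2m/M}\,\mathbb E_\vartheta\prod_e\big(1+y^2\mathbb E_xS_e^2\big)\le\frac{16M^2}\epsilon\,e^{-2(1+\epsilon)L}\,e^{(1+\epsilon)L}=O(n^{-1-\epsilon}).$$

*Conclusion in both regimes.* We have $dh^2=O(L)$, so Lemma 6 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$. Under either prior, each node converges in probability to its centre. The memberships therefore lie in $\Theta(\mu,\delta)$, and $H=H_+$, with high probability.

Let $\bar H_k$ be the mean of $H_+$ under prior $k$. By independence, $H_+=\bar H_k+O_{\mathbb P}(n^{-1/2})$. Dominated convergence gives $m\int|\sin(t/m)|\,d\nu_k\to\int|t|\,d\nu_k$. In both constructions, it follows that
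$$T(\bar H_1-\bar H_0)\ge2(\beta_*-\epsilon)\frac{1-\epsilon}{1+\epsilon}\int_{\mathcal D}s_\mu\,d\mu-o(1).$$

Given any estimator, compare it with $(\bar H_0+\bar H_1)/2$ to obtain a test between the priors. The two error probabilities of this test sum to at least $1-o(1)$. So at some parameter in $\Theta(\mu,\delta)$, the estimator errs by at least $(\bar H_1-\bar H_0)/2-o(1/T)$ with probability at least $1/2-o(1)$. Letting $\epsilon\downarrow0$ completes the proof. ∎

### C.3. Proof of Corollary 1

We have $|\hat H-H|\le\max_\pm|\hat H_\pm-H_\pm|$ and $|\mathcal M_\pm|\le(1-2\eta)n$. In (S), $s_{\mu_n}\le2$. In (D), the pure nodes alone give
$$d\,\mathcal I_r(u)\ge\eta n\sum_\pm\frac{(p-q)^2/2}{p+q\pm(p-q)u}\ge\frac{\eta n(p-q)^2}{p+q},$$
and the same bound holds for $\mathcal I_c$. Theorem 1 now gives both upper bounds.

For the lower bounds, take $\eta'\in(\eta,1/2)$. Let $\mu$ put mass $\eta'$ at each of $(1,1)$ and $(-1,-1)$, and the remaining mass at $(0,0)$. Then $\Theta(\mu,\delta)\subset\Theta_\eta$ for small $\delta$. At $(0,0)$, the bounds on $s_\mu$ and on the informations are equalities with $\eta'$ in place of $\eta$. Apply Theorem 2 and let $\eta'\downarrow\eta$. ∎
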